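\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HN}{H^{(N,b)}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{ON THE SPECTRAL NORM OF BAND RANDOM MATRICES WITH GENERAL INDEPENDENT ENTRIES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N\times N$ hermitian band matrices of width $b$, $1\ll b\ll N$, that are cut from one infinite array of independent random variables and divided by $\sqrt b$. The off-diagonal variables are copies of an arbitrary centered variable $\xi$ of variance $v^2>0$, and the diagonal ones are copies of an arbitrary real variable $\zeta$. The sequences $b$, $b/N$ and $b/(\log N)^2$ are assumed to be monotone.

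We find necessary and sufficient conditions for the spectral norm to converge to $2v$ with probability 1. The condition $b/\log N\to\infty$ is necessary for every law of the entries, and when it holds we compute the upper limit of the norm. If $b/(\log N)^2$ does not decrease, this upper limit is determined by the largest entry; the exponent $2$ cannot be lowered. For $b=N^\mu$, $0<\mu<1$, the criterion is $\E|\xi|^{2+2/\mu}+\E|\zeta|^{2/\mu}<\infty$.
\end{abstract}

\section{Random matrices and their extreme eigenvalues}

The limiting eigenvalue distribution of a hermitian matrix with independent entries of finite variance depends on their law only through this variance. The spectral norm is more sensitive, since a few atypical entries can change it. For full matrices it is known exactly which laws keep the norm at the edge of the limiting spectrum. In this paper we answer the same question for band matrices, where the tails of the entries have to be weighed against the width of the band.

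\subsection{Wigner ensemble and the fourth moment}

Let $\xi$ be a real or complex random variable with
\begin{equation}\label{var}
\E\xi=0,\qquad \E|\xi|^2=v^2\in(0,\infty),
\end{equation}
and let $\zeta$ be any real random variable. Let $h_{xy}$, where $x\le y$ are integers, be independent and distributed as $\xi$ for $x<y$ and as $\zeta$ for $x=y$. We put $h_{yx}=\overline{h_{xy}}$ and
\[
W_k=(h_{xy})_{1\le x,y\le k}.
\]
The eigenvalue distribution of $N^{-1/2}W_N$ tends to the semicircle law $\sigma$ on $[-2v,2v]$. By the theorem of Bai and Yin \cite{BY}, proved for real entries, $N^{-1/2}\|W_N\|\to2v$ with probability 1 if and only if
\begin{equation}\label{M}
\E|\xi|^4<\infty,\qquad \E\zeta^2<\infty .
\end{equation}

\subsection{Large entries and outliers}

A hermitian perturbation of finite rank and of norm $\theta$ moves the limit of the norm of a gaussian Wigner matrix to
\begin{equation}\label{F}
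F(\theta)=\begin{cases}2v,&0\le\theta\le v,\\ \theta+v^2/\theta,&v<\theta\le\infty\end{cases}
\end{equation}
(see \cite{Pe}). The large entries of a matrix can act as such a perturbation of its other entries. This idea was used by Augeri \cite{Au} for the large deviations of Wigner matrices with stretched exponential tails. The function $F$ also appears in the limit law found by Diaconu \cite{Di} for tails of order $t^{-4}$.

\section{Band random matrices with general entries}

Let $b=b_N$ be positive numbers such that $b_N\to\infty$ and $b_N/N\to0$. We put
\[
H_{xy}=b^{-1/2}\,h_{xy}\,\1\{|x-y|\le b/2\},\qquad x,y\in\mathbb Z .
\]
The principal submatrix of a matrix $A$ on a set $S$ is denoted by $A_S$. The ensemble to be studied is $\HN=H_{\{1,\dots,N\}}$. As in \cite{BY}, the same array $(h_{xy})$ serves for all $N$.

For gaussian entries, Khorunzhy \cite{K04} proved that $\limsup\|\HN\|\le2v$ with probability 1 if $b\gg(\log N)^3$, and he later lowered the exponent to $3/2$ \cite{K08}. The condition $b\gg\log N$ was reached by Sodin \cite{So} for entries of modulus one, and by Bandeira and van Handel \cite{BvH} for gaussian entries; see also \cite{LvHY}. Altschuler, Oliveira Santos, Tikhomirov and Youssef \cite{ASTY} proved its sufficiency for subgaussian entries, and showed that without it there are outliers for a suitably chosen law. For $b\ll\log N$ the norm is unbounded \cite{BMP}.

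For heavier tails, the earlier results known to us give sufficient conditions or treat special classes of laws. Benaych-Georges and P\'ech\'e gave a sufficient condition for subexponential entries \cite{BP1}. For $b=N^\mu$ and regularly varying tails they found a transition at the tail index $2+2/\mu$ \cite{BP2}. The work closest to ours is that of Han \cite{Ha}. He obtained the limit law at this critical index for periodic band matrices, expressed through $F$, and also considered some models with $N^{o(1)}$ entries in a row.

We make no assumption on the form of the tails. Instead we ask for some regularity of the width. We call $b_N$ \emph{regular} if each of the sequences
\[
b_N,\qquad b_N/N,\qquad b_N/(\log N)^2
\]
is monotone for large $N$. A regular band is \emph{wide} if the last sequence is nondecreasing, and \emph{narrow} if it is nonincreasing. All monotonicity conditions below are required for large $N$ only.

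For a nondecreasing sequence $Y_N$ of nonnegative random variables, possibly constant in $N$, let
\[
\theta[Y_N]=\inf\Big\{\theta>0:\ \sum_N\P\{Y_N>\theta\sqrt{b_N}\}<\infty\Big\},
\]
where $\inf\emptyset=\infty$. We put
\[
\theta_\xi=\inf\Big\{\theta>0:\ \sum_Nb_N\,\P\{|\xi|>\theta\sqrt{b_N}\}<\infty\Big\},\qquad
\theta_\zeta=\theta\big[|\zeta|\big],
\]
and
\begin{equation}\label{star}
\theta_*=\begin{cases}\max(\theta_\xi,\theta_\zeta)&\text{for a wide band},\\[2pt]
\theta\big[\|W_{\lfloor\log N\rfloor}\|\big]&\text{for a narrow band}.\end{cases}
\end{equation}
If the band is both wide and narrow, either line may be used. The following theorem is the main result of the paper.

\begin{theorem}\label{T1}
Assume \eqref{var} and let $b_N$ be regular.
\begin{itemize}
\item[(a)] If $b_N/\log N\to\infty$, then with probability 1
\[
\liminf_{N\to\infty}\|\HN\|\ge2v,\qquad \limsup_{N\to\infty}\|\HN\|=F(\theta_*).
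\]
\item[(b)] Otherwise $\limsup\|\HN\|>2v$ with probability 1.
\end{itemize}
Thus $\|\HN\|\to2v$ with probability 1 if and only if $b_N/\log N\to\infty$ and $\theta_*\le v$.
\end{theorem}

In a narrow band several large entries can act together. The next theorem describes their joint effect.

\begin{theorem}\label{T2}
Assume \eqref{var}. Let the band be narrow, and let $b_N/\log N$ be nondecreasing and tend to infinity. Then
\begin{equation}\label{sqrt2}
\max(\theta_\xi,\theta_\zeta)\le\theta_*\le\max(\sqrt2\,\theta_\xi,\theta_\zeta).
\end{equation}
\begin{itemize}
\item[(a)] If $\xi$ is real and $b_{N^2}/b_N\to2$, then the second inequality is an equality.
\item[(b)] If $b_N/(\log N)^\gamma$ is nondecreasing for some $\gamma>1$, then $\theta_*=\sup_k\theta\big[\|W_k\|\big]$.
\end{itemize}
\end{theorem}

Part (a) applies, for instance, to $b=\log N\,\log\log N$. For the usual scales the criterion takes the following form.

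\begin{corollary}\label{C}
Under \eqref{var}, the convergence $\|\HN\|\to2v$ with probability 1 is equivalent to the following conditions.
\begin{itemize}
\item[(a)] For $b=N^\mu$, $0<\mu<1$: $\ \E|\xi|^{2+2/\mu}+\E|\zeta|^{2/\mu}<\infty$.
\item[(b)] For $b=(\log N)^\gamma$, $\gamma\ge2$: $\ \E e^{(|\xi|/\theta)^{2/\gamma}}+\E e^{(|\zeta|/\theta)^{2/\gamma}}<\infty$ for all $\theta>v$.
\item[(c)] For $b=(\log N)^\gamma$, $1<\gamma<2$: $\ \E e^{(\|W_k\|/\theta)^{2/\gamma}}<\infty$ for all $\theta>v$ and all $k$.
\end{itemize}
For every $\gamma\in(1,2)$ there are laws that satisfy the condition in (b) but not the one in (c).
\end{corollary}

These statements rest on a reduction to very small submatrices, which needs no regularity of $b_N$. Let
\[
\Theta_N(k)=\max\big\{\|H_S\|:\ S\subset\{1,\dots,N\},\ |S|\le k\big\},\qquad \Theta_N=\Theta_N(\log N).
\]

\begin{theorem}\label{T3}
Assume \eqref{var} and \eqref{M}. If $b_N/\log N\to\infty$ and $b_N/N\to0$, then $\|\HN\|/F(\Theta_N)\to1$ in probability.
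\end{theorem}

We do not determine the value of the upper limit in Theorem \ref{T1}(b), and we do not study fluctuations.

The proof in \cite{K04} goes through moments of growing order, which need not exist here. We pass instead to diagonal blocks of size $O(b)$, and split each block into a bounded part and a remainder of small variance. We prove one estimate for each part, uniformly over all small sets of indices. Because of this uniformity, the dependence between the two parts plays no role.

Several ideas come from earlier work. The division of the terms of a quadratic form into light and heavy ones is due to Kahn and Szemer\'edi \cite{FKS}; we combine it with the contraction principle and Talagrand's inequality. The separation of a sparse component of a test vector is used for subgaussian Wigner matrices in \cite{CDG}. Norms of matrices with few retained entries appear in the estimates of \cite{TS}, which hold up to constant factors.

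Section 3 deals with a single block. In Section 4 we put the blocks together and prove the results stated above. Section 5 contains auxiliary statements and the known inequalities that we use.

\section{Blocks of size comparable to the band width}

From now on $v=1$, and
\[
L=\log N,\qquad \ell=b/L,\qquad d=\lfloor b/2\rfloor .
\]
An interval is a set of consecutive integers. The vector $u_S$ is obtained from $u$ by replacing the coordinates outside $S$ by zeros. Let $m_j=\int t^j\,d\sigma(t)$ and, for $\lambda>2$,
\[
m(\lambda)=\sum_{j\ge0}m_j\lambda^{-j-1}=\tfrac12\big(\lambda-\sqrt{\lambda^2-4}\big)<1.
\]
For $\lambda>2$, the numbers $1-\theta m(\lambda)$ and $\lambda-F(\theta)$ have the same sign.

In this section we assume \eqref{M}. Whenever \eqref{M} holds we also take $\E\zeta=0$. This is no restriction, because a shift of $\zeta$ changes all norms $\|H_S\|$ by $O(b^{-1/2})$ and does not change the critical values defined in Section 2.

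\subsection{Truncation of the entries}

Fix $\kappa\in(0,1/2)$, and let $K\to\infty$ with $K\le b^\kappa$. We put
\begin{equation}\label{split}
\hat H_{xy}=H_{xy}\1\{|h_{xy}|>K\},\qquad B=\hat H-\E\hat H,\qquad X=H-B .
\end{equation}
Each of $X$ and $B$ has independent centered entries on and above the diagonal, and $|X_{xy}|\le2K/\sqrt b$. Let $\eta=\eta_N$ be any positive sequence tending to zero such that
\begin{equation}\label{eta}
\eta\ge2\big(\E|\xi|^4\1\{|\xi|>K\}\big)^{1/4}+2\big(\E\zeta^2\1\{|\zeta|>K\}\big)^{1/2}.
\end{equation}
The following standard facts are checked in Section 5.

\begin{lemma}\label{Lmean}
Let $J$ be an interval of $O(b)$ points, from which one point may be removed. Then
\[
\E\|X_J\|\le2+o(1),\qquad \E\|B_J\|=O(\eta).
\]
The second bound remains true if the entries of $B$ are multiplied by independent signs $\ep_{xy}=\ep_{yx}$. For each fixed $j$,
\begin{equation}\label{paths}
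\sum_{y\ne x}\big|\E(X_J^j)_{xy}\big|\to0,\qquad \E\big|(X_J^j)_{xx}-m_j\big|^2\to0 .
\end{equation}
The first relation is uniform in $x\in J$, and the second one is uniform in the points $x$ at distance at least $jd$ from the ends of $J$.
\end{lemma}

In the next two subsections we assume that $\ell\to\infty$ and take $K=\ell^\kappa$.

\subsection{Resolvent of the bounded part}

\begin{lemma}\label{LX}
Let $\lambda>2$ and $\ep\in(0,1)$. Fix an integer $M$ and an integer $r\ge r_0(\lambda,\ep)$. Let $I$ be an interval of $Md$ points, and let $J$ be obtained by adding $rd$ points on each side of $I$. With probability $1-O(N^{-3})$ we have $\|X_J\|\le(2+\lambda)/2$ and, for both matrices $G=(\lambda\mp X_J)^{-1}$,
\begin{equation}\label{iso}
\|X_S\|\le\ep,\qquad \|(Gw)_S-m(\lambda)w\|\le\ep
\end{equation}
for all $S\subset J$ with $|S|\le2L$ and all unit vectors $w$ supported in $S\cap I$.
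\end{lemma}

\begin{proof}
We treat $G=(\lambda-X_J)^{-1}$; the other sign is the same. By \eqref{conv}, a convex function of $X_J$ with bounded Lipschitz constant deviates from its mean by a fixed amount with probability at most
\begin{equation}\label{dev}
C\exp(-cb/K^2)=C\exp(-cL\ell^{1-2\kappa}).
\end{equation}
By Lemma \ref{Lmean}, the event $\mathcal E=\{\|X_J\|\le(2+\lambda)/2\}$ fails with at most this probability.

Put $R=2/(\lambda-2)$. For a unit vector $u$ let
\[
\Phi_u=\max_{\|z\|\le R}\big\{2\Re\la z,u\ra-\la z,(\lambda-X_J)z\ra\big\}.
\]
This is a convex function of $X_J$, and it is $R^2$-Lipschitz for the operator norm. On $\mathcal E$ the maximum is attained at $z=Gu$ and equals $\la u,Gu\ra$.

Choose $r_0$ such that $\sum_{j>r_0}\lambda^{-j-1}((2+\lambda)/2)^j\le\ep/10$, and put $\Gamma=\sum_{j\le r}\lambda^{-j-1}\E X_J^j$. The norm $\|X_J\|$ is always bounded by a power of $b$, while \eqref{dev} is smaller than any power of $1/N$. Therefore
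\[
|\E\Phi_u-\la u,\Gamma u\ra|\le\ep/10+o(1).
\]

For each $S\subset J$ with $|S|\le2L$ take a $1/4$-net of the unit sphere of $\mathbb C^S$ with at most $9^{2|S|}$ points. The total number of points is at most $(e|J|/2L)^{2L}9^{4L}=\exp(O(L\log\ell))$. Since $\log\ell\ll\ell^{1-2\kappa}$, we obtain from \eqref{dev} that, with probability $1-O(N^{-3})$,
\[
|\la u,(G-\Gamma)u\ra|\le\ep/4,\qquad |\la u,Xu\ra|\le\ep/4
\]
at all these points. Then $\|(G-\Gamma)_S\|\le\ep/2$ and $\|X_S\|\le\ep/2$ for all $S$.

By \eqref{paths}, the off-diagonal part of the hermitian matrix $\Gamma$ has norm $o(1)$, and $|\Gamma_{xx}-m(\lambda)|\le\ep/10+o(1)$ for $x\in I$. This gives \eqref{iso}.
\end{proof}

\subsection{Quadratic form of the remainder}

The matrix $B_J$ is small on average, but it may be large in some of the $N/b$ blocks. We show that even there its quadratic form is carried by $o(L)$ coordinates.

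\begin{lemma}\label{LB}
Let $J$ be an interval of $O(b)$ points and let $\delta=C_0/\log(1/\eta)$, where $C_0$ is a suitable absolute constant. With probability $1-O(N^{-3})$, for every $u\in\mathbb C^J$ there is a subset $S(u)$ of the support of $u$ such that $|S(u)|\le\delta L$ and
\begin{equation}\label{carry}
|\la u,Bu\ra-\la u_S,Bu_S\ra|\le\delta\|u\|^2\qquad\text{for all }S\supset S(u).
\end{equation}
\end{lemma}

\begin{proof}
For $\|u\|\le1$ write $\la u,Bu\ra=\sum_ef_e(u)$. The sum runs over the pairs $e=(x,y)$ in $J$ with $x\le y$, and $f_e(u)$ equals $2\Re(\bar u_xB_{xy}u_y)$ for $x<y$ and $B_{xx}|u_x|^2$ for $x=y$. These terms are independent and centered, and
\begin{equation}\label{weak}
\sum_e\E f_e(u)^2\le2\eta^2/b .
\end{equation}
Put $\tau=1/L$ and consider the functions
\[
\phi_1(t)=\max\big(-\tau,\min(t,\tau)\big),\qquad \phi_2(t)=\min\big((|t|-\tau/2)_+,\tau/2\big).
\]
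They are 1-Lipschitz, bounded by $\tau$, and vanish at zero. Both $|t-\phi_1(t)|$ and $\phi_2(t)$ are at most $t^2/\tau$. So for $\phi=\phi_1$ and $\phi=\phi_2$,
\begin{equation}\label{bias}
\sum_e|\E\phi(f_e(u))|\le2\eta^2/\ell .
\end{equation}
Let
\[
Z=\sup_{\|u\|\le1}\Big|\sum_e\big[\phi(f_e(u))-\E\phi(f_e(u))\big]\Big| .
\]
By \eqref{contr} and Lemma \ref{Lmean}, $\E Z\le C\eta$. We apply \eqref{tal} with $U=2/L$ and use \eqref{weak}. This gives
\[
\P\{Z>C\eta+t\}\le3\exp\Big(-cLt\log\Big(1+\frac t{C'\eta}\Big)\Big),
\]
where $c$ is an absolute constant. Take $t=\delta/8$. For large $N$ the logarithm is at least $\frac12\log(1/\eta)$, so the probability is at most $3N^{-3}$ if $C_0=48/c$. Since $\eta=o(\delta)$, we conclude with the help of \eqref{bias} that, with probability $1-O(N^{-3})$,
\begin{equation}\label{light}
\Big|\sum_e\phi_i(f_e(u))\Big|\le\delta/4\qquad\text{for }i=1,2\text{ and all }\|u\|\le1 .
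\end{equation}

Let $\|u\|=1$. Call $e$ heavy if $|f_e(u)|>\tau$, and let $S(u)$ be the set of the ends of the heavy pairs. By \eqref{light} with $i=2$ there are at most $\delta L/2$ heavy pairs, so $|S(u)|\le\delta L$.

The term $f_e(u_S)$ equals $f_e(u)$ if both ends of $e$ lie in $S$, and is zero otherwise. For $S\supset S(u)$ the sum $\sum_e[f_e-\phi_1(f_e)]$, to which only heavy pairs contribute, is therefore the same at $u$ and at $u_S$. Now \eqref{carry} follows from \eqref{light} with $i=1$, applied to $u$ and to $u_S$.
\end{proof}

\subsection{Probability of a small outlier}

The next lemma gives the necessity of the condition $b\gg\log N$. It involves no relation between $b$ and $N$.

\begin{lemma}\label{Lout}
For every $\beta\in(0,1/4]$ there are $\lambda>2$ and an integer $M'$ such that, for all large $b$,
\[
\P\big\{\|H_{[-M'd,\,M'd]}\|>\lambda\big\}\ge\tfrac1{20}e^{-\beta b}.
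\]
\end{lemma}

\begin{proof}
We first construct a test vector that does not depend on the row with index $0$, and then change the law of this row.

Let $M\ge2$ be an integer to be chosen, and let $\lambda=2+M^{-2}$. Take a real polynomial $p$ such that
\[
\int p^2\,d\sigma=1,\qquad \int(2-t)^2p(t)^2\,d\sigma(t)\le M^{-4};
\]
a multiple of a high power of $2+t$ has these properties. Put $M'=M+2\deg p+3$ and $J=[-M'd,M'd]\setminus\{0\}$. We use \eqref{split} with $K=b^{1/4}$. Let $g\in\mathbb C^J$ be an independent standard complex gaussian vector and let $z=p(X_J)g$. Put $Q_i=J\cap(id,(i+1)d]$ and $Q=\bigcup_{|i|\le M}Q_i$.

Given $X_J$, the coordinate $z_y$ is complex gaussian with variance $(p(X_J)^2)_{yy}$. So \eqref{paths} gives, uniformly in $y\in Q$,
\[
\E|z_y|^2\to1,\qquad \E|z_y|\to\sqrt\pi/2,\qquad \E|((2-X_J)z)_y|^2\le M^{-4}+o(1).
\]
Consider the inequalities
\begin{equation}\label{good}
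\sum_{y\in Q_0}|z_y|\ge\frac d4,\qquad \|z_Q\|^2\le30Md,\qquad \|((2-X_J)z)_Q\|^2\le\frac{30d}{M^3}.
\end{equation}
By the Paley--Zygmund inequality, the first one has probability at least $(\sqrt\pi/2-1/4)^2-o(1)>0.4$. By Markov's inequality, each of the other two fails with probability at most $0.1$. Moreover, $\|X_J\|\le3$ and $\|B_J\|\le M^{-2}$ with probability tending to 1, by Lemma \ref{Lmean} and \eqref{conv}. All five bounds hold together with probability at least $0.1$. We condition on $g$ and $H_J$ and assume that they hold.

Let $\chi$ be the diagonal matrix equal to $\chi_i=(1-|i|/M)_+$ on $Q_i$, and let $u=\chi z$. The matrix $X_J$ couples only equal or adjacent sets $Q_i$. The IMS localization formula (see \cite{CFKS}) therefore reads
\[
\la u,(2-X_J)u\ra=\Re\la\chi^2z,(2-X_J)z\ra+\sum_i(\chi_i-\chi_{i+1})^2\Re\la z_{Q_i},X_Jz_{Q_{i+1}}\ra .
\]
By \eqref{good}, the two terms on the right are at most $30d/M$ and $90d/M$. Since $\|u\|^2\le30Md$, we get
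\begin{equation}\label{energy}
\la u,(\lambda-H)u\ra\le180\,d/M .
\end{equation}

The variables $U_y=\Re(h_{0y}u_y)$, $0<|y|\le d$, are independent and centered. Replacing $u$ by $\mathrm iu$ if necessary, we obtain from \eqref{good} that $\sum_{y\in Q_0}\E|U_y|\ge d\,\E|\xi|/8$. Define a new probability measure by the density
\[
\prod_{y\in Q_0}\big(1+\beta(\sgn U_y-\E\sgn U_y)\big)\le(1+2\beta)^d\le e^{\beta b}.
\]
Under this measure the $U_y$ remain independent. Their sum has mean $\beta\sum_{y\in Q_0}\E|U_y|$ and variance at most $2\|u\|^2=O(d)$. Hence the event
\[
\rho:=b^{-1/2}\sum_yU_y\ge\frac{\beta d\,\E|\xi|}{16\sqrt b},\qquad |H_{00}|\le1
\]
has new probability at least $1/2$, and original probability at least $e^{-\beta b}/2$.

On this event put $u'=u+(\rho/4)e_0$, where $e_0$ is the coordinate vector. As $\lambda\le3$, \eqref{energy} gives
\[
\la u',(H-\lambda)u'\ra\ge\frac{\rho^2}4-\frac{180d}M\ge d\Big(\frac1{12}\Big(\frac{\beta\,\E|\xi|}{16}\Big)^2-\frac{180}M\Big).
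\]
This is positive if $M$ is large enough.
\end{proof}

\section{Spectral norm of band random matrices}

\subsection{Main technical propositions and proof of Theorems \ref{T1} and \ref{T3}}

The rows near the ends of $\HN$ are incomplete, so for lower bounds we use interior submatrices. Let $D=\lceil\sqrt{Nb}\,\rceil$, so that $b\ll D\ll N$, and put
\[
\Theta_N^\circ=\max\big\{\|H_S\|:\ S\subset(D,N-D],\ |S|\le L\big\}.
\]

\begin{proposition}\label{P1}
Under the assumptions of Theorem \ref{T3}, with probability 1,
\begin{equation}\label{two}
\limsup\frac{\|\HN\|}{F(\Theta_N)}\le1\le\liminf\frac{\|\HN\|}{F(\Theta_N^\circ)} .
\end{equation}
If all moments of $\xi$ and $\zeta$ are finite, then for every $\beta>0$, with probability 1,
\begin{equation}\label{fewer}
\limsup\Theta_N=\limsup\Theta_N(\beta L/\log\ell).
\end{equation}
\end{proposition}

\begin{proposition}\label{P2}
Let $b_N$ be regular.
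\begin{itemize}
\item[(a)] With probability 1, $\limsup\Theta_N^\circ\ge\max(\theta_\xi,\theta_\zeta)$. If this maximum is finite, then \eqref{M} holds.
\item[(b)] If $\ell\to\infty$, then $\limsup\Theta_N^\circ=\limsup\Theta_N=\theta_*$ with probability 1.
\end{itemize}
\end{proposition}

These propositions are proved in the following subsections.

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that \eqref{M} fails. Since $\|\HN\|\ge\Theta_N^\circ$, Proposition \ref{P2} shows that $\limsup\|\HN\|=\infty$, and that $\theta_*=\infty$ in case (a). The bound on the lower limit in (a) is contained in Lemma \ref{Llow}, which needs only \eqref{var}.

Now let \eqref{M} hold. Part (a) follows from \eqref{two} and Proposition \ref{P2}(b), because $F$ is continuous, nondecreasing and not less than 2.

In case (b) there is $A\ge2$ such that $b_N\le A\log N$ for infinitely many $N$. Apply Lemma \ref{Lout} with $\beta=1/(2A)$. For these $N$ the matrix $\HN$ has at least $cN/\log N$ independent diagonal blocks, each of which has norm greater than $\lambda$ with probability at least $N^{-1/2}/20$. Hence
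\[
\P\{\|\HN\|\le\lambda\}\le\exp(-c'\sqrt N/\log N),
\]
and the Borel--Cantelli lemma gives $\limsup\|\HN\|\ge\lambda>2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\Theta'$ and $\Theta''$ be the maxima of $\|H_S\|$, $|S|\le L$, over the subsets of $[1,2D]$ and of $(N-2D,N]$. Lemma \ref{Lloc} with $M=\lfloor D/d\rfloor$ gives
\[
\Theta_N^\circ\le\Theta_N\le(1+o(1))\max(\Theta_N^\circ,\Theta',\Theta'').
\]
The interval $(2D,N-2D]$ contains a number $n\to\infty$ of disjoint intervals of $2D$ points. The corresponding maxima, together with $\Theta'$ and $\Theta''$, are independent and identically distributed. So each of $\Theta'$ and $\Theta''$ exceeds $\Theta_N^\circ$ with probability at most $1/(n+1)$. Since $F(a\theta)\le aF(\theta)$ for $a\ge1$, the theorem follows from \eqref{two}.
\end{proof}

\subsection{Reduction to small submatrices}

Here we prove Proposition \ref{P1}. By the Borel--Cantelli lemma, with probability 1 the conclusions of Lemmas \ref{LX} and \ref{LB} hold for all large $N$, simultaneously for all pairs $I\subset J$ such that $I$ meets $[1,N]$. We may require this for all rational $\lambda,\ep$ and all admissible $M,r$. The rest of the argument is deterministic. It is enough to consider subsequences along which $\Theta_N$, or $\Theta_N^\circ$, has a limit $\theta\in[0,\infty]$.

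\medskip\noindent\emph{Upper bound.}
Let $u$ be a unit vector supported in $I\cap[1,N]$ and let $S=S(u)$. Since $\|B_S\|\le\|H_S\|+\|X_S\|$, inequalities \eqref{iso} and \eqref{carry} give
\begin{equation}\label{up}
\pm\la u,Hu\ra\le\pm\la u,Xu\ra+(\Theta_N+\ep)\|u_S\|^2+\delta .
\end{equation}
In particular, $\|H_{I\cap[1,N]}\|\le\Theta_N+O(1)$. If $\Theta_N\to\infty$, the claim follows from Lemma \ref{Lloc}, since $M$ is arbitrary.

Let $\Theta_N\to\theta<\infty$. Take $\lambda>F(\theta)$, and write $m=m(\lambda)$. Choose $\ep$ such that $(\theta+2\ep)(m+\ep)\le1$. By the Cauchy--Schwarz inequality and \eqref{iso},
\[
\|u_S\|^4=|\la u_S,u\ra|^2\le\la u_S,Gu_S\ra\la u,G^{-1}u\ra\le(m+\ep)\|u_S\|^2\big(\lambda\mp\la u,Xu\ra\big).
\]
Thus for large $N$ the right-hand side of \eqref{up} is at most $\lambda+\delta$. Lemma \ref{Lloc} gives $(1-2/M)\|\HN\|\le\lambda+\delta$. It remains to let $M\to\infty$ and $\lambda\downarrow F(\theta)$.

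\medskip\noindent\emph{Lower bound.}
Let $\Theta_N^\circ\to\theta$. For $\theta\le1$ we use Lemma \ref{Llow}, and for $\theta=\infty$ we use $\|\HN\|\ge\Theta_N^\circ$. Let $1<\theta<\infty$ and $2<\lambda<F(\theta)$, so that $m\theta>1$. Fix $\theta'\in(1/m,\theta)$.

By Lemma \ref{Lloc} with a large $M$, for large $N$ there are an interval $I$, a set $S_0\subset I\cap(D,N-D]$ with $|S_0|\le L$, and a unit vector $w$ supported in $S_0$, such that $|\la w,Hw\ra|\ge\theta'$. The interval $J$ lies in $[1,N]$, because $D\gg b$. We assume that $\la w,Hw\ra\ge\theta'$; the other sign is treated in the same way.

Suppose that $\|\HN\|\le\lambda$. Then $\|B_J\|\le2\lambda$. Put $z=(\lambda-X_J)^{-1}w$ and $S=S_0\cup S(z)$. We have $\|z\|\le2/(\lambda-2)$, and $\|z_S-mw\|\le\ep$ by \eqref{iso}. Therefore
\begin{align*}
\la z,(\lambda-X_J)z\ra&=\la z,w\ra\le m+\ep,\\
\la z,Bz\ra&\ge\la z_S,Bz_S\ra-o(1)\ge m^2(\theta'-\ep)-6\lambda\ep-o(1).
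\end{align*}
Since $m^2\theta'>m$, we get $\la z,(H-\lambda)z\ra>0$ for small $\ep$ and large $N$. This is a contradiction, and \eqref{two} is proved.

\medskip\noindent\emph{Proof of \eqref{fewer}.}
If all moments are finite, the right-hand side of \eqref{eta} decays faster than any power of $\ell$. We may then take $\eta=\ell^{-C_0/\beta}$, so that $\delta=\beta/\log\ell$. Let $u$ be a unit vector supported on at most $L$ points of $I\cap[1,N]$. By \eqref{iso} and \eqref{carry},
\[
|\la u,Hu\ra|\le\ep+\|B_{S(u)}\|+\delta\le\Theta_N(\delta L)+2\ep+\delta .
\]
By Lemma \ref{Lloc}, the last expression bounds $(1-2/M)\Theta_N$. As $M$ and $\ep$ are arbitrary, \eqref{fewer} follows. \qed

\subsection{The largest entries}

In the rest of Section 4 the sequence $b_N$ is regular. Thus $b_N\le b_{N'}\le(N'/N)b_N$ for $N_0\le N\le N'$. We prove Proposition \ref{P2}(a), together with the almost sure relations
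\begin{equation}\label{max}
\limsup\max_{1\le x<y\le N}|H_{xy}|=\theta_\xi,\qquad \limsup\max_{1\le x\le N}|H_{xx}|=\theta_\zeta .
\end{equation}

Let $q>1$ and $N_j=\lfloor q^j\rfloor$. Up to constant factors and finitely many terms, the series that defines $\theta_\xi$ lies between
\[
\sum_jN_jb_{N_j}\P\big\{|\xi|>\theta\sqrt{b_{N_j}}\big\}\quad\text{and}\quad\sum_jN_jb_{N_j}\P\big\{|\xi|>\theta\sqrt{b_{N_{j-1}}}\big\}.
\]
If $\theta>\theta_\xi$, the first sum converges. For $N_{j-1}<N\le N_j$ the band of the $N$-th matrix is contained in that of the $N_j$-th one. So the first upper limit in \eqref{max} is at most $\theta\sqrt q$.

If $\theta<\theta_\xi$, the second sum diverges. Consider the pairs $x<y$ in $(N_{j-1},(N_{j-1}+N_j)/2]$ with $y-x\le b_{N_j}/2$. Their number is of order $N_jb_{N_j}$, they are interior for $N=N_j$, and different $j$ give different pairs. By the second Borel--Cantelli lemma, both $\limsup\Theta_N^\circ$ and the first upper limit in \eqref{max} are at least $\theta/\sqrt q$. Now let $q\downarrow1$. The diagonal is treated in the same way, without the factors $b_{N_j}$ in front of the probabilities.

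Next put $n(t)=\min\{N\ge N_0:b_N\ge t^2\}$. For large $t$ we have $n(t)\ge t^2$ and $\sum_{N_0\le N<n(t)}b_N\ge c\,t^2n(t)$. Exchanging the sum and the expectation in the definitions of $\theta_\xi$ and $\theta_\zeta$, we get
\begin{equation}\label{orl}
\E\,|\xi|^2n(|\xi|/\theta)<\infty\ \text{ for }\theta>\theta_\xi,\qquad \E\,n(|\zeta|/\theta)<\infty\ \text{ for }\theta>\theta_\zeta .
\end{equation}
This implies \eqref{M} if $\theta_\xi$ and $\theta_\zeta$ are finite. Proposition \ref{P2}(a) is proved. \qed

\medskip
We record one more property of $n(t)$. Suppose that $b_N/(\log N)^\gamma$ is nondecreasing for $N\ge N_0$. If $t\le\sqrt b$, then $n(t)\le N$, and so $t^2/(\log n(t))^\gamma\le b/L^\gamma$. In other words,
\begin{equation}\label{nt}
\log n(t)\ge L\,(t/\sqrt b)^{2/\gamma},\qquad 0\le t\le\sqrt b .
\end{equation}

\subsection{Clusters of large entries and wide bands}

Together with Proposition \ref{P2}(a), the case $\gamma=2$ of the next lemma proves Proposition \ref{P2}(b) for wide bands.

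\begin{lemma}\label{Lcl}
Let $b_N/(\log N)^\gamma$ be nondecreasing for some $\gamma\in(1,2]$, and let $\theta_\xi$ and $\theta_\zeta$ be finite. Then with probability 1
\[
\limsup_N\Theta_N=\sup_k\,\limsup_N\Theta_N(k).
\]
If $\gamma=2$, this number is at most $\max(\theta_\xi,\theta_\zeta)$.
\end{lemma}

\begin{proof}
Put $\alpha=2/\gamma$ and $\gamma'=(1+\gamma)/2$. We take $K=\ell^\kappa$, where $\kappa\in[2/5,1/2)$ satisfies $1-2\kappa\le(\gamma'-1)/2$. Fix $\theta>\max(\theta_\xi,\theta_\zeta)$, $A>1$ and $\ep\in(0,1/4)$, and let
\[
\omega(a)=\min(1,a^\alpha,Aa^2).
\]

\emph{Step 1.} We claim that for large $N$
\begin{equation}\label{claim}
e^{(1-\ep)L\omega(a)}\le3a^2n(t)\qquad\text{for all }t\ge K/(2\theta),\text{ where }a=t/\sqrt b .
\end{equation}
By \eqref{nt} and the monotonicity of $n$, we always have $e^{L\omega(a)}\le n(t)$. This settles the case $a\ge1$.

If $L^{-\gamma'}\le a^2\le1$, then $\ep La^\alpha\ge\ep L^{1-\gamma'/\gamma}\ge\log(a^{-2})$, and \eqref{claim} follows from \eqref{nt}.

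If $a^2<L^{-\gamma'}$, then $L\omega(a)\le1$. Moreover $c\,\ell^{2\kappa}\le t^2<\ell L^{1-\gamma'}$, which gives $L\le C\ell^{1/2}$ by the choice of $\kappa$. Hence $b\le C\ell^{3/2}\le t^4$ and $a^2n(t)\ge t^4/b\ge1$. This proves \eqref{claim}.

For a pair $e=(x,y)$, $x\le y$, in the band of $\HN$, put $a_e=|H_{xy}|/\theta$ and $\omega_e=\omega(a_e)\1\{|h_e|>K/2\}$. Let $s=(1-\ep)L$. From \eqref{orl}, \eqref{claim} and the bound $e^{L\omega(a)}\le n(t)$ we obtain
\begin{equation}\label{act}
\E\,e^{s\omega_e}\1\{|h_e|>K/2\}=o(1/b)\quad(x<y),\qquad \E\,e^{s\omega_e}\le2\quad(x=y).
\end{equation}

\emph{Step 2.} Consider the graph on $[1,N]$ whose edges are the pairs $x<y$ in the band with $|h_{xy}|>K/2$. The weight of a connected component is the sum of $\omega_e$ over its pairs, the diagonal ones included.

There are at most $(4b)^k$ connected graphs with $k$ edges in the band that contain a given vertex. Indeed, each of them is the image of a rooted plane tree with $k$ edges, there are at most $4^k$ such trees, and each edge can be placed in at most $b$ ways. Summing over these graphs and using \eqref{act}, we find that the weight $\Omega$ of the component of a given vertex satisfies
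\[
\E\,e^{s\Omega}\le\sum_{k\ge0}(4b)^k\,\big(o(1/b)\big)^k\,2^{k+1}\le C .
\]
So the probability that some component has weight greater than $1+2\ep$ is at most $CN^{1-(1-\ep)(1+2\ep)}\le CN^{-\ep/2}$. This is summable along $N_j=\lfloor q^j\rfloor$.

Let $q$ be close to 1 and $N_{j-1}<N\le N_j$. For large $j$ we have $K_N\ge K_{N_j}/2$ and $b_N\le b_{N_j}\le q^2b_N$. Also $\omega(qa)\le q^2\omega(a)$. The matrix $\hat H_{[1,N]}$ is a direct sum of connected blocks $\hat H_V$, and each $V$ lies in one component of the graph constructed for $N_j$. Letting $q\downarrow1$ and $\ep\downarrow0$, we conclude that with probability 1
\begin{equation}\label{budget}
\max_V\sum_{e\subset V,\ |h_e|>K}\min(a_e^\alpha,Aa_e^2)\le1+o(1).
\end{equation}
Here we used that all $a_e\le1$ for large $N$, by \eqref{max}.

\emph{Step 3.} By \eqref{act}, $b\,\P\{|\xi|>K\}\to0$. The Cauchy--Schwarz inequality then gives
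\[
\|\E\hat H\|\le\sqrt b\;\E|\xi|\1\{|\xi|>K\}+b^{-1/2}\E|\zeta|\to0 .
\]
By Lemmas \ref{LX} and \ref{Lloc}, with probability 1 we have $\|X_S\|\to0$ uniformly in $S\subset[1,N]$ with $|S|\le L$. Hence $\|H_S-\hat H_S\|\to0$ uniformly in these sets, and $\Theta_N\le\max_V\|\hat H_V\|+o(1)$.

Call a nonzero entry of $\hat H_V$ minor if $Aa_e^2\le a_e^\alpha$, and major otherwise. By \eqref{budget}, for large $N$ any collection of minor entries of $\hat H_V$ has Hilbert--Schmidt norm at most $2\theta/\sqrt A$. A major entry has $a_e^{2-\alpha}>1/A$. So the indices of the major entries form a set $S$ whose size is at most a number $k$ depending only on $A$ and $\alpha$. It follows that
\[
\Theta_N\le\Theta_N(k)+2\theta/\sqrt A+o(1).
\]
If $\gamma=2$, then $\alpha=1$, and the matrix of the major entries has norm at most $\theta\sum_{e\text{ major}}a_e\le\theta+o(1)$. In this case $\Theta_N\le\theta+2\theta/\sqrt A+o(1)$. We finish by letting $A\to\infty$ and $\theta\downarrow\max(\theta_\xi,\theta_\zeta)$.
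\end{proof}

\subsection{Narrow bands}

In this subsection and the next one the band is narrow and $\ell\to\infty$. In particular, $b=O(L^2)$ and $b_{2N}/b_N\to1$.

\begin{lemma}\label{Ltail}
Let $Y_N$ be a nondecreasing sequence of nonnegative random variables, and let $p_N(\theta)=\P\{Y_N>\theta\sqrt{b_N}\}$. If $\theta>\theta[Y_N]$, then $p_N(\theta)=O(N^{-1-c})$ for some $c>0$. If $0<\theta<\theta[Y_N]$, then the sequence $j^{-1}2^jp_{2^j}(\theta)$ is unbounded.
\end{lemma}

\begin{proof}
Let $a>0$. For large $N$ and $N\le N'\le N^{1+a}$ we have $b_{N'}\le(1+a)^2b_N$, and hence
\[
p_N((1+a)\theta)\le p_{N'}(\theta).
\]
If $\sum p_N(\theta)<\infty$, summation over $N'$ gives $p_N((1+a)\theta)=O(N^{-1-a})$. This proves the first statement.

If $j^{-1}2^jp_{2^j}(\theta)$ is bounded, take for $N'$ the largest power of 2 not exceeding $N^{1+a}$. Then $p_N((1+a)\theta)=O(N^{-1-a}\log N)$ for every $a>0$, so that $\theta[Y_N]\le\theta$.
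\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}(b) for narrow bands]
Let $0<\theta<\theta_*$. For $N=2^j$ the interval $(N/2,3N/4]$ contains at least $c\,2^j/j$ disjoint intervals $S$ of $\lfloor L\rfloor$ points. The matrices $\sqrt b\,H_S$ are distributed as $W_{\lfloor L\rfloor}$, and they are independent, also for different $j$. Lemma \ref{Ltail} and the second Borel--Cantelli lemma give $\limsup\Theta_N^\circ\ge\theta$.

Now let $\theta>\theta_*$. By Lemma \ref{Ltail},
\begin{equation}\label{Wtail}
\P\{\|W_{\lfloor L\rfloor}\|>\theta\sqrt b\}=O(N^{-1-c}).
\end{equation}
Since $b=O(L^2)$, all moments of $\xi$ and $\zeta$ are finite, and \eqref{fewer} applies.

Fix $M$ and $\beta$. For $N=2^j$ put $k'=2\beta L/\log\ell$. Let $\mathcal A_j$ be the family of the matrices
\[
\big(h_{xy}\1\{|x-y|\le d'\}\big)_{x,y\in S},
\]
where $0\le d'\le d$ is an integer and $S\subset[1,N]$ has diameter less than $Md$ and at most $k'$ points. For large $j$ the number of these matrices is at most
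\[
Nb\,(eMb/k')^{k'}\le N^{1+3\beta}.
\]
By \eqref{fewer}, Lemma \ref{Lloc} and the relation $b_{2N}/b_N\to1$,
\begin{equation}\label{fam}
(1-2/M)\limsup_N\Theta_N\le\limsup_j\,b_{2^j}^{-1/2}\max_{A\in\mathcal A_j}\|A\| .
\end{equation}

Fix one matrix $A\in\mathcal A_j$, and let $A'$ consist of the entries $h_{xy}$, $x,y\in S$, with $|x-y|>d'$. Then $A+A'$ is distributed as $W_{|S|}$. Condition on $A$, and take a unit vector $u$ with $|\la u,Au\ra|=\|A\|$. The variable $\la u,A'u\ra$ is centered and has variance at most 2. So its modulus is at most 2 with probability at least $1/2$. Therefore
\[
\P\{\|A\|>\theta\sqrt b+2\}\le2\,\P\{\|W_{|S|}\|>\theta\sqrt b\}=O(N^{-1-c})
\]
by \eqref{Wtail}. If $3\beta<c$, the union bound and the Borel--Cantelli lemma show that the right-hand side of \eqref{fam} is at most $\theta$. It remains to let $M\to\infty$ and $\theta\downarrow\theta_*$.
\end{proof}

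For a fixed $k$, the same union bound over sets of at most $k$ points, with Lemma \ref{Ltail} applied to $\|W_k\|$, gives
\begin{equation}\label{fixed}
\limsup_N\Theta_N(k)\le\theta\big[\|W_k\|\big].
\end{equation}

\subsection{Explicit values: proof of Theorem \ref{T2} and Corollary \ref{C}}

\begin{proof}[Proof of \eqref{sqrt2}]
The first inequality follows from Proposition \ref{P2}. Let $\theta>\max(\sqrt2\,\theta_\xi,\theta_\zeta)$. By Lemma \ref{Ltail}, all moments of $\xi$ and $\zeta$ are finite, so \eqref{fam} holds. The same lemma gives $\sum b_N\P\{|\zeta|>\theta\sqrt{b_N}\}<\infty$.

Put $T_e=\sqrt2|h_e|/\theta$ off the diagonal and $T_e=|h_e|/\theta$ on it. As in \eqref{orl}, $\E\,T_e^2n(T_e)<\infty$ in both cases. By \eqref{nt} with $\gamma=1$,
\begin{equation}\label{subg}
\E\,T_e^2e^{T_e^2/\ell}\1\{T_e\le\sqrt b\}\le C .
\end{equation}
By \eqref{max}, for large $N$ all entries of $\HN$ have $T_e\le\sqrt b$. So in \eqref{fam} we may replace each $A$ by the matrix $\tilde A$ in which the entries with $T_e>\sqrt b$ are set to zero.

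For a fixed unit vector $u$ write $b^{-1/2}\la u,\tilde Au\ra=\sum_ef_e$, as in the proof of Lemma \ref{LB}. Then $|f_e|\le\theta c_eT_e/\sqrt b$, where $c_e=\sqrt2|u_xu_y|$ off the diagonal and $c_e=|u_x|^2$ on it, so that $\sum c_e^2\le1$. With $s=\pm2L/\theta$ we have
\[
|sf_e|\le Lc_e^2+T_e^2/\ell,\qquad s^2f_e^2\le4Lc_e^2T_e^2/\ell,\qquad |s\,\E f_e|=O(L^{-2}).
\]
The last bound holds because $h_e$ is centered and has all moments, and $b\ge L$. The inequality $e^t\le1+t+t^2e^{|t|}$ and \eqref{subg} give
\[
\E e^{sf_e}\le\exp\big(Lc_e^2(1+C/\ell)+O(L^{-2})\big).
\]
There are at most $L^2$ pairs $e$. Hence
\[
\P\Big\{\Big|\sum_ef_e\Big|>\theta(1+\ep)\Big\}\le N^{-1-2\ep+o(1)}.
\]
The unit sphere of $\mathbb C^S$ has an $\ep$-net with at most $(3/\ep)^{2k'}=N^{o(1)}$ points. If $\ep<1/2$ and $3\beta<\ep$, the union bound shows that the right-hand side of \eqref{fam} is at most $\theta(1+\ep)/(1-2\ep)$. Letting $\ep\downarrow0$ and $M\to\infty$, we get $\theta_*\le\theta$.
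\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(a) and (b)]
Clearly $\theta[\|W_k\|]\le\theta_*$ for every $k$.

(a) Let $0<\theta<\theta_\xi$ and let $k$ be even. For infinitely many $N$ we have $\P\{|\xi|>\theta\sqrt{b_N}\}\ge N^{-1-1/k}$. Consider the event that all off-diagonal entries of $W_k$ have the same sign and modulus greater than $\theta\sqrt{b_N}$, while the diagonal ones are bounded by a large constant $C$. For these $N$ its probability is at least $cN^{-(k^2-1)/2}$, and on it $\|W_k\|\ge(k-1)\theta\sqrt{b_N}-C$.

Put $N'=N^{k^2/2}$. Since $\ell$ is monotone and $\ell_{N^2}/\ell_N\to1$, we have $b_{N'}/b_N\to k^2/2$. So for $\theta'<\sqrt2\,\theta(k-1)/k$ the bound $\P\{\|W_k\|>\theta'\sqrt{b_{N'}}\}\ge1/N'$ holds for infinitely many $N'$. By Lemma \ref{Ltail}, $\theta[\|W_k\|]\ge\theta'$. Letting $k\to\infty$ and $\theta\uparrow\theta_\xi$, we get $\theta_*\ge\sqrt2\,\theta_\xi$.

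(b) We may assume that $\theta[\|W_2\|]<\infty$. Then $\theta_\xi$ and $\theta_\zeta$ are finite by Lemma \ref{Ltail}. Since the band is narrow, $\gamma\le2$. Proposition \ref{P2}(b), Lemma \ref{Lcl} and \eqref{fixed} give $\theta_*\le\sup_k\theta[\|W_k\|]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
We exchange the sum and the expectation in the definitions of the critical values. For $b=N^\mu$, the two series converge for any given $\theta$ exactly when the moments in (a) are finite. So $\theta_*$ is $0$ in this case and $\infty$ otherwise.

Let $b=(\log N)^\gamma$ and $\alpha=2/\gamma$. For a single variable $Y$, the series that defines $\theta[Y]$ converges exactly when $\E e^{(Y/\theta)^\alpha}<\infty$. The weights $b_N$ in the definition of $\theta_\xi$ add a factor of order $|\xi|^2$ under the expectation, which does not change the infimum. Now (b) and (c) follow from Theorems \ref{T1} and \ref{T2}(b).

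Finally, let $1<\gamma<2$, so that $\alpha>1$. Let $\xi$ and $\zeta$ have a common real symmetric law of variance 1 with $\P\{|\xi|>t\}=e^{-t^\alpha}$ for all large $t$. The condition in (b) holds. If $h_{12}>t$ and $h_{11},h_{22}>at$, then $\|W_2\|>(1+a)t$. For large $t$ this event has probability $\frac18e^{-(1+2a^\alpha)t^\alpha}$. Hence
\[
\theta\big[\|W_2\|\big]\ge(1+a)(1+2a^\alpha)^{-1/\alpha},
\]
which is greater than 1 for small $a>0$. So the condition in (c) fails.
\end{proof}

\section{Auxiliary statements}

\subsection{Passing to diagonal blocks}

\begin{lemma}\label{Lloc}
Let $A$ be a hermitian matrix indexed by a finite set $S\subset\mathbb Z$, with $A_{xy}=0$ for $|x-y|>d$. For every integer $M\ge3$,
\[
(1-2/M)\|A\|\le\max_I\|A_{S\cap I}\|,
\]
where $I$ runs over the intervals of $Md$ points.
\end{lemma}

\begin{proof}
The matrix $A$ is block tridiagonal with respect to the intervals $(id,(i+1)d]$. Let $A_0$ be its block diagonal part, so that $\|A_0\|\le\|A\|$. For $j=1,\dots,M$ let $E_j$ consist of the entries that join the blocks $i$ and $i+1$ with $i\equiv j\pmod M$. Then $A-E_j$ is a direct sum of matrices $A_{S\cap I}$, and
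\[
A=\frac1M\sum_{j=1}^M(A-E_j)+\frac1M(A-A_0).\qedhere
\]
\end{proof}

\subsection{Known inequalities}

In this subsection $C$ and $c$ are positive absolute constants.

By Lata\l a's theorem \cite[Theorem 2]{La}, an $n\times n$ real matrix $A$ with independent centered entries satisfies
\begin{equation}\label{lat}
\E\|A\|\le C\sqrt n\,\max_{x,y}(\E A_{xy}^4)^{1/4}.
\end{equation}

Let $A$ be an $n\times n$ hermitian matrix, $n\ge2$, with independent centered entries on and above the diagonal. Suppose that $|A_{xy}|\le R$ and $\sum_y\E|A_{xy}|^2\le s^2$ for all $x$. Then
\begin{equation}\label{bbvh}
\E\|A\|\le2s+C\big\{(Rs)^{1/2}(\log n)^{3/4}+R^{1/3}s^{2/3}(\log n)^{2/3}+R\log n\big\}.
\end{equation}
This is a special case of \cite[Theorem 1.4]{BBvH}, which relies on \cite{BrvH}; the covariance matrix of the entries of $A$ has norm at most $2R^2$.

Let $f$ be a convex 1-Lipschitz function of independent complex variables that are bounded in modulus by $R$. Talagrand's convex concentration inequality \cite[Theorem 2.1.13]{Tao} states that
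\begin{equation}\label{conv}
\P\{|f-\E f|>t\}\le Ce^{-ct^2/R^2}.
\end{equation}

Let $f_e(\cdot)$ be finitely many independent continuous real random functions on a compact metric space, with integrable supremum norms, and let $\ep_e$ be independent random signs. If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\begin{equation}\label{contr}
\E\sup_u\Big|\sum_e\big[\phi(f_e(u))-\E\phi(f_e(u))\big]\Big|\le4\,\E\sup_u\Big|\sum_e\ep_ef_e(u)\Big| .
\end{equation}

Finally, let $g_e(\cdot)$ be such functions with $\E g_e(u)=0$, $|g_e(u)|\le U$ and $\sum_e\E g_e(u)^2\le s^2$ for all $u$. For $Z=\sup_u|\sum_eg_e(u)|$, Talagrand's inequality (\cite{Ta}; see \cite[Corollary 7.8]{Le}) states that
\begin{equation}\label{tal}
\P\{Z>\E Z+t\}\le3\exp\Big(-\frac{ct}U\log\Big(1+\frac{tU}{s^2+U\,\E Z}\Big)\Big).
\end{equation}

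\subsection{Moments of fixed order}

\begin{proof}[Proof of Lemma \ref{Lmean}]
The bound for $X_J$ is \eqref{bbvh} with $s=1+o(1)$, $R\le2b^{\kappa-1/2}$ and $n=O(b)$. For $B_J$, with or without signs, we apply \eqref{lat} to the real and imaginary parts of its strictly upper triangle. The diagonal is estimated by $\E\max_x|B_{xx}|\le(\sum_x\E B_{xx}^2)^{1/2}=O(\eta)$.

To prove \eqref{paths}, expand the powers of $X_J$ into walks that start at $x$. A walk of length $j$ has nonzero expectation only if each of its edges, loops included, is used at least twice. If it has $k$ distinct edges and $n$ distinct vertices, then $n-1\le k\le j/2$. The sum of the moduli of the expectations of all such walks is
\[
O\big(b^{\,n-1-k}(K/\sqrt b)^{\,j-2k}\big).
\]
This tends to zero unless $n-1=k=j/2$. In that case the walk runs over a tree and passes each edge once in each direction, so it is closed. This proves the first relation in \eqref{paths}.

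If $x$ is far from the ends of $J$, there are $(m_j+o(1))b^{j/2}$ such walks, each of weight $(1+o(1))b^{-j/2}$. So $\E(X_J^j)_{xx}\to m_j$. The square of the real number $(X_J^j)_{xx}$ is a sum over the closed walks of length $2j$ that return to $x$ at time $j$. The same count gives the limit $m_j^2$ for its expectation.
\end{proof}

\begin{lemma}\label{Llow}
Assume only \eqref{var}, $b\to\infty$ and $b/N\to0$. Then $\liminf\|\HN\|\ge2v$ with probability 1.
\end{lemma}

\begin{proof}This is a consequence of the semicircle law; we give the proof under the present assumptions. Let $v=1$. Let $f$ be a smooth function supported in $(2-\ep,2)$ with $\int f\,d\sigma>0$, and put $\Lambda(A)=N^{-1}\operatorname{Tr}f(A)$. We use the standard bounds
\[
|\Lambda(A)-\Lambda(A')|\le C_f\min\big(N^{-1/2}\|A-A'\|_{\rm HS},\ N^{-1}\operatorname{rank}(A-A')\big),
\]
which follow from the Hoffman--Wielandt inequality and from the interlacing of eigenvalues.

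Let $K=b^{1/4}$. Let $X'$ be obtained from $\HN$ by deleting the diagonal, truncating the other variables $h_{xy}$ at $K$, and centering them. The diagonal entries with $|h_{xx}|>K$ form a matrix of expected rank $o(N)$. The rest of $\HN-X'$ has expected squared Hilbert--Schmidt norm $o(N)$. Hence $\E\Lambda(\HN)-\E\Lambda(X')\to0$.

The count of walks in the preceding proof uses only the variance and the bound on the truncated entries. As $b=o(N)$, it gives $N^{-1}\E\operatorname{Tr}(X')^j\to m_j$ for all $j$. Therefore $\E\Lambda(\HN)\to\int f\,d\sigma$.

A change of one of the $N$ independent columns $(h_{xy})_{x\le y}$ has rank at most 2. By the bounded differences inequality,
\[
\P\{|\Lambda(\HN)-\E\Lambda(\HN)|>t\}\le2e^{-c_fNt^2}.
\]
So with probability 1 the matrix $\HN$ has an eigenvalue in $(2-\ep,2)$ for all large $N$.
\end{proof}

\end{document}
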